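# On the rate of convergence of the Greedy Rank-One Update Algorithm: a Schatten-norm condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the Greedy Rank-One Update Algorithm, with exact rank-one minimizations, solves an invertible real linear system in a tensor space of order $d\ge 2$. Our main result bounds every angle of the algorithm by $\tan^2\theta_j\le C_d\,\kappa_p(A)^2$. Here $\kappa_p(A)$ is the Schatten norm of $A$ of exponent $p=2d/(d-1)$ divided by its smallest singular value, and $C_d$ depends only on $d$. The resulting linear rate involves no explicit dimension factor, and the exponent $p$ cannot be increased. For equal mode sizes and any prescribed singular values with $\sigma_1\le 2\sigma_2$, we show that $\kappa_p(A)^2$ is the worst-case number of steps needed to halve the residual, up to a logarithmic factor and constants depending on $d$. Smoothing operators on the unit cube serve as a model problem.

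## 1 Introduction

In [1], Ammar, Chinesta and Falcó proved that the Greedy Rank-One Update Algorithm solves every invertible system $A\mathbf u=\mathbf f$ in $\mathbb R^{N_1}\otimes\cdots\otimes\mathbb R^{N_d}$. They showed that the $j$-th step multiplies the norm of the residual by $\sin\theta_j$, for a certain angle $\theta_j<\pi/2$. These angles are known only after the algorithm has been run. Our aim is to determine how large they can be in terms of the singular values $\sigma_1\ge\dots\ge\sigma_N$ of $A$, where $N=N_1\cdots N_d$.

The algorithm is an instance of Matching Pursuit, which converges linearly in finite dimension (Mallat and Zhang [12]; see Cancès, Ehrlacher and Lelièvre [3] for convex energies). Put $\kappa_s(A)=(\sum_i\sigma_i^s)^{1/s}/\sigma_N$, so that $\kappa_\infty$ is the usual condition number. The best explicit estimates known to us for a general matrix are
$$\frac1{\cos^2\theta_j}\le\frac{N}{\max_kN_k}\,\kappa_\infty(A)^2\qquad\text{and}\qquad\frac1{\cos^2\theta_j}\le\kappa_2(A)^2.\tag{1}$$
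The first comes from the best rank-one approximation ratio of Qi [14] (see also Uschmajew [15]). For fixed $d$ the order of this ratio was determined in [10] (see also [7]), so a better estimate of the ratio cannot improve the order of the bound. The second is the rate of coordinate descent (Leventhal and Lewis [9]), and it applies because coordinate vectors have rank one.

Our main contribution, Theorem 1, is the estimate
$$\frac1{\cos^2\theta_j}\le 1+C_d\,\kappa_p(A)^2,\qquad p=\frac{2d}{d-1}.$$
Since $\kappa_p\le\kappa_2$ and $\kappa_p^2\le N^{1-1/d}\kappa_\infty^2$, for equal mode sizes $N_k=L$ it implies both bounds in (1), up to a constant depending on $d$. For $d\ge3$ it can be smaller than both by a factor of order $L$. For unequal mode sizes, Corollary 1 gives $d$ estimates, the first of which is exactly the first bound in (1).

Following an idea of Maurey [13], we write the error as the mean of a random element of the dictionary. The main work is to prove that every unit tensor of order $d$ is the mean of a random rank-one tensor whose covariance has Schatten $d$-norm at most $C_d$. This requires truncating all flattenings of a tensor simultaneously. A related question is studied by Drescher and Fawzi [5], who treat nested flattenings by successive truncation. Here crossing flattenings must be controlled as well.

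Section 2 contains the notation, the main theorem and its proof. Section 3 gives the lower bounds. In Section 4 we compare the new estimate with (1) on examples, and Section 5 discusses its limitations.

## 2 Definitions and Statement of Main Result

We write $\|\cdot\|_2$ for the Euclidean norm and $\|M\|_{(s)}$ for the Schatten norm of a matrix, that is, the $\ell^s$-norm of its singular values. Thus $\kappa_s(A)=\|A\|_{(s)}\|A^{-1}\|_{(\infty)}$. The positive semidefinite order is denoted by $\preceq$. The integer $d\ge2$ is fixed, $p=2d/(d-1)$, and $C$ denotes constants that depend only on $d$.

Let $\mathcal S_1=\{\mathbf x_1\otimes\cdots\otimes\mathbf x_d:\mathbf x_k\in\mathbb R^{N_k}\}$. Starting from $\mathbf u_0=\mathbf 0$, the algorithm computes
$$\mathbf r_{n-1}=\mathbf f-A\mathbf u_{n-1},\qquad\mathbf y_n\in\operatorname*{argmin}_{\mathbf y\in\mathcal S_1}\|\mathbf r_{n-1}-A\mathbf y\|_2,\qquad\mathbf u_n=\mathbf u_{n-1}+\mathbf y_n.\tag{2}$$
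For invertible $A$ the minimum is attained, because $\mathcal S_1$ is closed [1, Lemma 2]. Since $\mathcal S_1$ is stable under scalar multiplication, whenever $\mathbf r_{j-1}\ne\mathbf 0$ the angle $\theta_j$ between $\mathbf r_{j-1}$ and $A\mathbf y_j$ satisfies
$$\cos\theta_j=\max_{\mathbf 0\ne\mathbf y\in\mathcal S_1}\frac{\langle\mathbf r_{j-1},A\mathbf y\rangle}{\|\mathbf r_{j-1}\|_2\|A\mathbf y\|_2}=\frac{\|A\mathbf y_j\|_2}{\|\mathbf r_{j-1}\|_2},\qquad\|\mathbf r_j\|_2=\sin\theta_j\,\|\mathbf r_{j-1}\|_2.\tag{3}$$

**Theorem 1** *For each $d\ge2$ there is a constant $C_d$, with $C_2=\sqrt2$, such that the following holds. Let $N_1,\dots,N_d$ be arbitrary, let $A\in\mathbb R^{N\times N}$ be invertible and let $\mathbf f\in\mathbb R^N$. Then, for any choice of minimizers in (2) and whenever $\mathbf r_{j-1}\ne\mathbf 0$,*
$$\tan^2\theta_j\le C_d\,\|A\|_{(p)}^2\,\frac{\|A^{-1}\mathbf r_{j-1}\|_2^2}{\|\mathbf r_{j-1}\|_2^2}\le C_d\,\kappa_p(A)^2.\tag{4}$$
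*Consequently, for all $n\ge0$,*
$$\|\mathbf r_n\|_2\le\Big(1-\frac1{1+C_d\,\kappa_p(A)^2}\Big)^{n/2}\|\mathbf f\|_2.\tag{5}$$

No Kronecker structure is assumed for $A$ or $\mathbf f$.

The proof uses an induction on the order, for which we need more notation. Let $1\le k\le d$ and $[k]=\{1,\dots,k\}$. Let $V_1,\dots,V_k$ be finite-dimensional Euclidean spaces and put $V_B=\bigotimes_{j\in B}V_j$. Tensor factors are always rearranged in their natural order.

A *cut* of an index set is a nonempty proper subset. For $\mathbf x\in V_B$ and $R\subset B$, the flattening $\mathbf x_{(R)}$ is the matrix whose rows are indexed by the modes in $R$ and whose columns are indexed by the other modes. We put
$$|\mathbf x|_R=\|\mathbf x_{(R)}\|_{(\infty)},\qquad\nu(\mathbf x)=\|\mathbf x\|_2^2+\sum_{R\text{ cut of }B}\|\mathbf x_{(R)}\|_{(2d)}^{2d}.$$

Let $c=2^{d^3}$. A finite family $(\mathbf v_a)$ in $V_S$ is called *$\omega$-balanced* if
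$$\sum_a\|\mathbf v_a\|_2^2\le\omega\qquad\text{and}\qquad\Big\|\sum_a(\mathbf v_a)_{(R)}(\mathbf v_a)_{(R)}^T\Big\|_{(\infty)}\le c^2\quad\text{for all }\emptyset\ne R\subseteq S.$$
If $\mathbf z\in V_{[k]}$ and the $\mathbf v_a$ are the columns of $\mathbf z_{(S)}D$ for some matrix $D$, then the matrices $(\mathbf v_a)_{(R)}$, placed side by side, form $\mathbf z_{(R)}(I\otimes D)$ up to the order of the columns. In that case
$$\Big\|\sum_a(\mathbf v_a)_{(R)}(\mathbf v_a)_{(R)}^T\Big\|_{(\infty)}\le|\mathbf z|_R^2\,\|D\|_{(\infty)}^2.\tag{6}$$

Five lemmas prepare the proof of Theorem 1. The first splits a tensor into pieces, each of which factors across one cut.

**Lemma 1** *Let $2\le k\le d$. Every $\mathbf x\in V_{[k]}$ is a finite sum $\mathbf x=\sum_\alpha\lambda_\alpha\mathbf w_\alpha$ with the following properties.*

1. *Each $\lambda_\alpha$ is an integer power of $2$, and each value occurs at most $2^k$ times.*
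2. *For each $\alpha$ there are a cut $S$ and $\omega_\alpha$-balanced families $(\mathbf v_a)$ in $V_S$ and $(\mathbf v'_a)$ in $V_{S^c}$ such that $\mathbf w_\alpha=\sum_a\mathbf v_a\otimes\mathbf v'_a$.*
3. *$\sum_\alpha\lambda_\alpha^\beta\omega_\alpha\le C\nu(\mathbf x)$ for $2\le\beta\le2d-1$.*

*Proof* Assume $\mathbf x\ne\mathbf 0$, and put $c_R=2^{k|R|(k-|R|)}$, so that $2c_R\le c$. Two cuts $R,S$ *cross* if $R\cap S$, $S\setminus R$, $R\setminus S$ and $(R\cup S)^c$ are all nonempty. In that case $k\ge4$ and
$$c_{R\cap S}\,c_{R\cup S}=4^{-k|R\setminus S||S\setminus R|}c_Rc_S\le4^{-k}c_Rc_S.\tag{7}$$

*One sweep.* Suppose that $|\mathbf z|_R\le c_R\lambda$ for all cuts $R$. A sweep at level $\lambda$ visits each cut $S$ once. At that visit we take a singular value decomposition $\mathbf z_{(S)}=\sum_as_a\mathbf g_a\mathbf h_a^T$ of the current tensor, with $s_a>0$. We then replace $\mathbf z$ by $\mathbf z-\mathbf t$, where
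$$\mathbf t=\sum_a(s_a-\tau)_+\,\mathbf g_a\otimes\mathbf h_a,\qquad\tau=c_S\lambda/4.$$
We claim that, as long as $|\mathbf z|_R\le2c_R\lambda$ for all cuts, one such step increases each $|\mathbf z|_R$ by at most $2^{-k-2}c_R\lambda$.

If $R$ and $S$ do not cross, then one of $S,S^c$ is contained in one of $R,R^c$. The matrix $(\mathbf z-\mathbf t)_{(S)}$ is $\mathbf z_{(S)}$ multiplied by a contraction, which can be placed on either side. Hence $|\mathbf z-\mathbf t|_R\le|\mathbf z|_R$.

If they cross, write $\mathbf t_{(S)}=\mathbf z_{(S)}\Phi\,\mathbf z_{(S)}$ with $\Phi=\sum_a(s_a-\tau)_+s_a^{-2}\,\mathbf h_a\mathbf g_a^T$. Since $(s-\tau)_+/s^2\le1/(4\tau)$, we have $\|\Phi\|_{(\infty)}\le1/(4\tau)$. Let $i,j,l,m$ be multi-indices for $R\cap S$, $S\setminus R$, $R\setminus S$, $(R\cup S)^c$, and let $b,b'$ be multi-indices for $S,S^c$. Then
$$t_{ijlm}=\sum_{b,b'}z_{ij,b'}\,\Phi_{b'b}\,z_{b,lm}.$$
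Thus $\mathbf t_{(R)}$ is the composition $(j,m)\to(j,b,l)\to(j,b',l)\to(i,l)$ of $\mathbf z_{(R\cup S)}$, $\Phi$ and $\mathbf z_{(R\cap S)}$, each tensored with an identity. By (7),
$$|\mathbf t|_R\le\frac{|\mathbf z|_{R\cap S}\,|\mathbf z|_{R\cup S}}{4\tau}\le4^{1-k}c_R\lambda\le2^{-k-2}c_R\lambda,$$
which proves the claim.

A sweep has fewer than $2^k$ steps, so the increases add up to at most $c_R\lambda/4$. In particular $|\mathbf z|_R\le2c_R\lambda$ throughout. Just after $R$ is visited we have $|\mathbf z|_R\le c_R\lambda/4$, and so $|\mathbf z|_R\le c_R\lambda/2$ at the end. A sweep at level $\lambda/2$ can therefore follow.

*The pieces.* Start from $\mathbf z=\mathbf x$ and a power of two $\lambda\ge\|\mathbf x\|_2$, and perform successive sweeps. Each removed tensor is $\mathbf t=\lambda\sum_a\mathbf v_a\otimes\mathbf v'_a$, where
$$\mathbf v_a=\big((s_a-\tau)_+/\lambda\big)^{1/2}\mathbf g_a,\qquad\mathbf v'_a=\big((s_a-\tau)_+/\lambda\big)^{1/2}\mathbf h_a.$$
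The $\mathbf v_a$ are the columns of $\mathbf z_{(S)}D$ with $\|D\|_{(\infty)}^2\le1/(4\tau\lambda)\le\lambda^{-2}$, and similarly for the $\mathbf v'_a$. By (6), both families are $\omega$-balanced with $\omega=\|\mathbf t_{(S)}\|_{(1)}/\lambda$.

Stop, without sweeping, on reaching a level $\lambda\le1$ with $\lambda^2\dim V_1\le\|\mathbf x\|_2^2$. The remaining tensor $\mathbf z$ is the last piece. For it take $S=\{1\}$, the canonical basis as $(\mathbf v_a)$, and the rows of $\mathbf z_{(S)}/\lambda$ as $(\mathbf v'_a)$. These families are $\omega$-balanced with $\omega=c^2\dim V_1$, and $\lambda^\beta\omega\le C\|\mathbf x\|_2^2$. Properties 1 and 2 now hold, and it remains to check property 3 for the other pieces.

*Summation.* Each step lowers $\|\mathbf z\|_2^2$ by
$$\sum_a(s_a^2-\tau^2)_+\ge2\tau\lambda\omega\ge\lambda^2\omega/2.$$
Hence $\sum_\alpha\lambda_\alpha^2\omega_\alpha\le2\|\mathbf x\|_2^2$, which handles the terms with $\lambda_\alpha\le1$.

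Next fix a level $\Lambda$, let $\mathbf z$ be the tensor left after that sweep, and put $E=\sum_{\lambda_\alpha\ge\Lambda}\lambda_\alpha^2\omega_\alpha$. Then
$$E\le2(\|\mathbf x\|_2^2-\|\mathbf z\|_2^2)\le4\langle\mathbf x,\mathbf x-\mathbf z\rangle=4\sum_{\lambda_\alpha\ge\Lambda}\lambda_\alpha\langle\mathbf x,\mathbf w_\alpha\rangle.$$
Across its own cut, $\mathbf w_\alpha$ has trace norm $\omega_\alpha$ and operator norm at most $c$. With $\rho=1/(2d)$, Hölder's inequality for Schatten norms gives $\langle\mathbf x,\mathbf w_\alpha\rangle\le C\nu(\mathbf x)^\rho\omega_\alpha^{1-\rho}$. Therefore
$$E\le C\nu(\mathbf x)^\rho\sum_{\lambda_\alpha\ge\Lambda}(\lambda_\alpha^2\omega_\alpha)^{1-\rho}(\lambda_\alpha^{2-2d})^\rho\le C\nu(\mathbf x)^\rho E^{1-\rho}\Lambda^{(2-2d)\rho}.$$
So $E\le C\nu(\mathbf x)\Lambda^{2-2d}$, and in particular $\omega_\alpha\le C\nu(\mathbf x)\lambda_\alpha^{-2d}$. Since $\beta\le2d-1$, the terms with $\lambda_\alpha>1$ are dominated by a geometric series. $\square$

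Let $\eta_a$ be independent uniform signs. The noncommutative Khintchine inequality of Lust-Piquard [11], together with Kahane's inequality [8, Theorem 4.7], states that for matrices $X_a$, $2\le s<\infty$ and $1\le t<\infty$,
$$\Big(\mathbb E\Big\|\sum_a\eta_aX_a\Big\|_{(s)}^t\Big)^{1/t}\le K_{s,t}\max\Big\{\Big\|\Big(\sum_aX_aX_a^T\Big)^{1/2}\Big\|_{(s)},\Big\|\Big(\sum_aX_a^TX_a\Big)^{1/2}\Big\|_{(s)}\Big\},\tag{8}$$
where $K_{s,t}$ depends only on $s$ and $t$.

**Lemma 2** *If $(\mathbf v_a)$ is $\omega$-balanced in $V_S$ and $\mathbf v=\sum_a\eta_a\mathbf v_a$, then $\mathbb E\,\nu(\mathbf v)^j\le C\omega^j$ for $j=1,\dots,2d$.*

*Proof* For a cut $R$ of $S$ take $X_a=(\mathbf v_a)_{(R)}$, so that $X_a^T=(\mathbf v_a)_{(S\setminus R)}$. Both sums on the right of (8) have trace at most $\omega$ and operator norm at most $c^2$. Taking $s=2d$ and $t=2dj$ gives $\mathbb E\|\mathbf v_{(R)}\|_{(2d)}^{2dj}\le C\omega^j$. Taking $X_a=\mathbf v_a$, $s=2$ and $t=2j$ gives $\mathbb E\|\mathbf v\|_2^{2j}\le C\omega^j$. $\square$

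The next two inequalities are of a standard kind. The first is a form of Jensen's trace inequality. The second is in the spirit of the $J$-method of real interpolation [2].

**Lemma 3** *(a) Let $(\mathbf v,M)$ be a random pair, taking finitely many values, of a vector and a matrix $M\succeq0$. For $s\ge1$,*
$$\operatorname{tr}\big(\mathbb E[\mathbf v\mathbf v^T\otimes M]\big)^s\le\|\mathbb E\,\mathbf v\mathbf v^T\|_{(\infty)}^{s-1}\;\mathbb E\big[\|\mathbf v\|_2^2\operatorname{tr}M^s\big].$$
*(b) Let $(\lambda_\alpha)$ satisfy property 1 of Lemma 1, let $\gamma\ge2/d$, and let $2\le q\le2d$ be an integer. If $M_\alpha\succeq0$ and $\operatorname{tr}M_\alpha^{s}\le b_\alpha$ for $s=q-1$ and $s=q+1$, then*
$$\operatorname{tr}\Big(\sum_\alpha\lambda_\alpha^\gamma M_\alpha\Big)^q\le C\sum_\alpha\lambda_\alpha^{\gamma q}b_\alpha.$$

*Proof* (a) Let $(\mathbf v_i,M_i)$ be the values and $\pi_i$ their probabilities. The expectation equals $J^TDJ$, where $D=\bigoplus_iM_i$ and $J$ has block rows $\sqrt{\pi_i}\,\mathbf v_i^T\otimes I$. Note that $J^TJ=(\mathbb E\,\mathbf v\mathbf v^T)\otimes I$. The scalar Jensen inequality gives
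$$\langle J\mathbf z,DJ\mathbf z\rangle^s\le\|J\mathbf z\|_2^{2(s-1)}\langle J\mathbf z,D^sJ\mathbf z\rangle.$$
Now sum over an orthonormal eigenbasis of $J^TDJ$.

(b) By log-convexity, $\operatorname{tr}M_\alpha^s\le b_\alpha$ for all $s\in[q-1,q+1]$. With $x_\alpha=\lambda_\alpha^{\gamma q}b_\alpha$ this reads
$$\|\lambda_\alpha^\gamma M_\alpha\|_{(s)}\le x_\alpha^{1/s}\lambda_\alpha^{\gamma(1-q/s)}.$$
Expand the $q$-th power and consider the term indexed by $(\alpha_1,\dots,\alpha_q)$. Let $2^h$ be the ratio of the largest to the smallest $\lambda_{\alpha_i}$. Apply Hölder's inequality with exponent $q(q+1)/(q+2)$ at a position where $\lambda_{\alpha_i}$ is largest, $q+1$ at another position where it is smallest, and $q$ elsewhere. These exponents lie in $[q-1,q+1]$ and their reciprocals add up to one. The term is thus at most $2^{-\gamma h/(q+1)}\sum_ix_{\alpha_i}$.

For given $i$, $\alpha_i$ and $h$ there are at most $(2^d(2h+1))^{q-1}$ terms. Summation over $h\ge0$ gives the result. $\square$

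A *random factorization* of $\mathbf x\in V_{[k]}$ is a random tuple $(\xi_1,\dots,\xi_k)\in V_1\times\dots\times V_k$, taking finitely many values, such that $\mathbb E\,\xi_{[k]}=\mathbf x$. Here $\xi_B=\bigotimes_{j\in B}\xi_j$. Its *moment matrices* are $M_\emptyset=1$ and
$$M_B=\mathbb E\,\xi_B\xi_B^T\quad(B\text{ a cut}),\qquad M_{[k]}=\mathbb E\,\xi_{[k]}\xi_{[k]}^T-\mathbf x\mathbf x^T.$$
All of them are positive semidefinite. The following lemma adds factorizations with no loss depending on the number of summands.

**Lemma 4** *Let $k\ge2$, and let finitely many $\mathbf x_\alpha\in V_{[k]}$ have random factorizations with moment matrices $M_{\alpha,B}$. Put $G_B=\sum_\alpha M_{\alpha,B}$. Then $\mathbf x=\sum_\alpha\mathbf x_\alpha$ has a random factorization such that, for every nonempty $B\subseteq[k]$,*
$$M_B\preceq2\sum_\pi\bigotimes_{P\in\pi}G_P,$$
*where $\pi$ runs over the partitions of $B$.*

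*Proof* Take the factorizations $(\xi_{\alpha j})_j$ independent. Independently of them and of each other, take sign vectors $(\epsilon_{\alpha j})_{j\in[k]}$ that are uniform subject to $\prod_j\epsilon_{\alpha j}=1$. Then $\mathbb E\prod_{j\in R}\epsilon_{\alpha j}$ equals $1$ if $R$ is $\emptyset$ or $[k]$, and $0$ otherwise. Put $\xi_j=\sum_\alpha\epsilon_{\alpha j}\xi_{\alpha j}$. Expanding over the maps $\phi$ from $B$ to the set of indices $\alpha$, we get
$$\xi_B=\sum_\phi\epsilon_\phi\xi_\phi,\qquad\epsilon_\phi=\prod_{j\in B}\epsilon_{\phi(j)j},\qquad\xi_\phi=\bigotimes_{j\in B}\xi_{\phi(j)j}.$$
For $B=[k]$ we have $\epsilon_\phi=1$ if $\phi$ is constant and $\mathbb E\,\epsilon_\phi=0$ otherwise. Hence $\mathbb E\,\xi_{[k]}=\mathbf x$.

Call $\phi$ and $\psi$ equivalent if, for every $\alpha$, the sets $\phi^{-1}(\alpha)$ and $\psi^{-1}(\alpha)$ are equal or complementary in $[k]$. Equivalent maps have $\epsilon_\phi=\epsilon_\psi$, and inequivalent maps have $\mathbb E\,\epsilon_\phi\epsilon_\psi=0$. So $\mathbb E\,\xi_B\xi_B^T$ is the sum, over the classes, of the second moment matrices of $\sum_{\phi\in\text{class}}\xi_\phi$.

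If $B\ne[k]$, every class is a singleton. If $B=[k]$, the constant maps form one class, which contributes $\mathbf x\mathbf x^T+G_{[k]}$, and every other class has at most two elements. Indeed, if $\psi\ne\phi$ is equivalent to a nonconstant $\phi$, then the two maps differ at every point. So $\psi^{-1}(\alpha)$ is the complement of $\phi^{-1}(\alpha)$ for every value $\alpha$ of $\phi$. These complements cover $[k]$ and determine $\psi$.

Apart from the class of constants just treated, the total is therefore $\preceq2\sum_\phi\mathbb E\,\xi_\phi\xi_\phi^T$, summed over the remaining maps. The level sets $P$ of such a map are cuts of $[k]$, and independence gives $\mathbb E\,\xi_\phi\xi_\phi^T=\bigotimes_PM_{\phi(P),P}$. The sum over the maps with a given partition $\pi$ into level sets is $\preceq\bigotimes_{P\in\pi}G_P$. $\square$

**Lemma 5** *Let $1\le k\le d$. Every $\mathbf x\in V_{[k]}$ has a random factorization such that*
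$$\operatorname{tr}M_B^q\le C\nu(\mathbf x)^{|B|}\tag{9}$$
*for all $B\subseteq[k]$ and all integers $q$ with $k\le q\le2d-k$.*

*Proof* We use induction on $k$. For $k=1$ take $\xi_1=\mathbf x$. Let $k\ge2$.

*One piece.* Let $\mathbf w=\sum_a\mathbf v_a\otimes\mathbf v'_a$, with $\omega$-balanced families in $V_S$ and $V_{S^c}$. We construct a random factorization of $\mathbf w$ such that
$$\operatorname{tr}M_B^s\le C\omega^{|B|}\quad\text{for all }B\text{ and all integers }k-1\le s\le2d-k+1.\tag{10}$$
Put $\mathbf v=\sum_a\eta_a\mathbf v_a$ and $\mathbf v'=\sum_a\eta_a\mathbf v'_a$, with the same signs, so that $\mathbb E\,\mathbf v\otimes\mathbf v'=\mathbf w$. Given $\eta$, factorize $\mathbf v$ and $\mathbf v'$ independently by the induction hypothesis. Since $|S|,|S^c|\le k-1$, that hypothesis covers every exponent in (10).

Let $M$ and $M'$ be the moment matrices of these two factorizations for the sets $B\cap S$ and $B\setminus S$. They depend on $\eta$, and
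$$\mathbb E[\xi_B\xi_B^T\mid\eta]=(M+\chi\,\mathbf v\mathbf v^T)\otimes(M'+\chi'\,\mathbf v'\mathbf v'^T),$$
where $\chi$ and $\chi'$ are the indicators of $S\subseteq B$ and $S^c\subseteq B$. Thus $M_B$ is a sum of at most four positive semidefinite terms. By the triangle inequality it suffices to bound each of them.

Let $H=\mathbb E\,\mathbf v\mathbf v^T$. We have $\|H\|_{(\infty)}\le\min(c^2,\omega)$ and $s\ge|S|$, so
$$\|H\|_{(\infty)}^{s-1}\le C\omega^{|S|-1},\qquad\operatorname{tr}H^s\le C\omega^{|S|}.\tag{11}$$
The same holds for $H'=\mathbb E\,\mathbf v'\mathbf v'^T$ with $S^c$ in place of $S$.

First, convexity, the Cauchy–Schwarz inequality and Lemma 2 give
$$\operatorname{tr}\big(\mathbb E[M\otimes M']\big)^s\le C\,\mathbb E\big[\nu(\mathbf v)^{|B\cap S|}\nu(\mathbf v')^{|B\setminus S|}\big]\le C\omega^{|B|}.$$

Second, if $S\subseteq B$, then Lemma 3(a), (11) and Lemma 2 give
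$$\operatorname{tr}\big(\mathbb E[\mathbf v\mathbf v^T\otimes M']\big)^s\le C\omega^{|S|-1}\,\mathbb E\big[\nu(\mathbf v)\,\nu(\mathbf v')^{|B\setminus S|}\big]\le C\omega^{|B|}.$$
The third term, present when $S^c\subseteq B$, is symmetric to this one.

The fourth term occurs only for $B=[k]$. After subtracting $\mathbf w\mathbf w^T$, it is the covariance of $\mathbf v\otimes\mathbf v'$. For any tensor $\mathbf g$, with $g_{ab}=\langle\mathbf g,\mathbf v_a\otimes\mathbf v'_b\rangle$,
$$\operatorname{Var}\langle\mathbf g,\mathbf v\otimes\mathbf v'\rangle=\sum_{a<b}(g_{ab}+g_{ba})^2\le2\sum_{a,b}g_{ab}^2=2\langle\mathbf g,(H\otimes H')\mathbf g\rangle.$$
So this covariance is $\preceq2H\otimes H'$, and (11) completes the proof of (10).

*All pieces.* Decompose $\mathbf x$ by Lemma 1, factorize each $\mathbf w_\alpha$ as above, and multiply each factor by $\lambda_\alpha^{1/k}$. This factorizes $\lambda_\alpha\mathbf w_\alpha$ and multiplies the moment matrix of a set $P$ by $\lambda_\alpha^{2|P|/k}$. Combine these factorizations by Lemma 4.

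Let $k\le q\le2d-k$. Then (10) holds for $s=q\pm1$, and $2\le2q/k\le2d-2$. By Lemma 3(b) and property 3 of Lemma 1, for $P\ne\emptyset$,
$$\operatorname{tr}G_P^q\le C\sum_\alpha\big(\lambda_\alpha^{2q/k}\omega_\alpha\big)^{|P|}\le C\Big(\sum_\alpha\lambda_\alpha^{2q/k}\omega_\alpha\Big)^{|P|}\le C\nu(\mathbf x)^{|P|}.$$
Schatten norms are monotone on positive semidefinite matrices and multiplicative under Kronecker products. Hence Lemma 4 yields (9). $\square$

### Proof of Theorem 1

A unit tensor satisfies $\nu(\mathbf x)\le2^d$. Apply Lemma 5 with $k=q=d$ and $B=[d]$, and rescale. We obtain a constant $C_d$ such that every $\mathbf x\in\mathbb R^N$ admits a random $\xi\in\mathcal S_1$, taking finitely many values, with
$$\mathbb E\,\xi=\mathbf x,\qquad\big\|\mathbb E\,\xi\xi^T-\mathbf x\mathbf x^T\big\|_{(d)}\le C_d\|\mathbf x\|_2^2.\tag{12}$$

For $d=2$ there is a direct construction. Given a singular value decomposition $\mathbf x=\sum_as_a\mathbf g_a\otimes\mathbf h_a$, take
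$$\xi=\Big(\sum_a\eta_a\sqrt{s_a}\,\mathbf g_a\Big)\otimes\Big(\sum_a\eta_a\sqrt{s_a}\,\mathbf h_a\Big).$$
The nonzero eigenvalues of its covariance are $2s_as_b$ with $a<b$, so (12) holds with $C_2=\sqrt2$.

Now let $\mathbf r=\mathbf r_{j-1}\ne\mathbf 0$ and $\mathbf x=A^{-1}\mathbf r$. By (3),
$$\|\mathbf r\|_2^2=\mathbb E\langle\mathbf r,A\xi\rangle\le\cos\theta_j\,\|\mathbf r\|_2\,\big(\mathbb E\|A\xi\|_2^2\big)^{1/2}.\tag{13}$$
The exponent conjugate to $d$ is $p/2$, and $\|A^TA\|_{(p/2)}=\|A\|_{(p)}^2$. Hence (12) gives
$$\mathbb E\|A\xi\|_2^2=\|\mathbf r\|_2^2+\operatorname{tr}\big[A^TA(\mathbb E\,\xi\xi^T-\mathbf x\mathbf x^T)\big]\le\|\mathbf r\|_2^2+C_d\|A\|_{(p)}^2\|\mathbf x\|_2^2.\tag{14}$$
Inequalities (13) and (14) imply (4), and (5) then follows from (3). $\square$

For modes of different sizes the theorem can be refined. Put $p_k=2k/(k-1)$ for $k\ge2$, together with $p_1=\infty$ and $C_1=0$.

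**Corollary 1** *Under the assumptions of Theorem 1, with $N_1\le\dots\le N_d$,*
$$\frac1{\cos^2\theta_j}\le\min_{1\le k\le d}(1+C_k)\,(N_1\cdots N_{d-k})^{1/k}\,\kappa_{p_k}(A)^2.$$

*Proof* Normalize $\mathbf x=A^{-1}\mathbf r_{j-1}$ to have norm one. Write $\mathbf x=\sum_i\mathbf e_i\otimes\mathbf x_i$, where $\mathbf e_i$ runs over the canonical basis of the first $d-k$ modes. Let $\xi^{(i)}$ satisfy (12), in order $k$, for $\mathbf x_i$; if $k=1$, take $\xi^{(i)}=\mathbf x_i$.

Choose $i$ with probability $\pi_i=\|\mathbf x_i\|_2^2$ and put $\xi=\mathbf e_i\otimes\xi^{(i)}/\pi_i$. Then $\mathbb E\,\xi=\mathbf x$. The matrix $\mathbb E\,\xi\xi^T$ is block diagonal with $N_1\cdots N_{d-k}$ blocks, each of Schatten $k$-norm at most $1+C_k$. Now use (13) and Hölder's inequality. $\square$

There is also an estimate that does not involve $\sigma_N$.

**Corollary 2** *Under the assumptions of Theorem 1, for $n\ge1$,*
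$$\|\mathbf r_n\|_2\le(1+C_d)^{1/2}\,\|A\|_{(p)}\,\|A^{-1}\mathbf f\|_2\;n^{-1/6}.$$

*Proof* DeVore and Temlyakov [4] proved that if $\mathbf f=\sum_ia_i\mathbf z_i$ with unit dictionary elements $\mathbf z_i$, then the residuals of Matching Pursuit satisfy $\|\mathbf r_n\|_2\le n^{-1/6}\sum_i|a_i|$. For the dictionary $\{A\mathbf y/\|A\mathbf y\|_2:\mathbf 0\ne\mathbf y\in\mathcal S_1\}$, the identity $\mathbf f=\mathbb E\,A\xi$ is such an expansion, with $\sum_i|a_i|=\mathbb E\|A\xi\|_2$. Apply (14) with $\mathbf r=\mathbf f$. $\square$

At the price of an absolute constant, Sil'nichenko's bound (see [6]) replaces $1/6$ by $0.18$.

## 3 Optimality of the Schatten-Norm Condition Number

Throughout this section $N_1=\dots=N_d=L\ge2$. Part (a) below shows that Theorem 1 is nearly attained for each distribution of singular values whose two largest values are comparable. Part (b) concerns the asymptotic rate.

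**Theorem 2** *(a) Let $\sigma_1\ge\dots\ge\sigma_N>0$ satisfy $\sigma_1\le2\sigma_2$. There are a symmetric matrix $A$ with these eigenvalues and a unit vector $\mathbf f$ such that every run of (2) satisfies*
$$\|\mathbf r_n\|_2\ge1-\frac{C\,n\,(\log N)^{1-1/d}}{\kappa_p(A)^2}\qquad(n\ge0).$$
*(b) For all $L\ge L_0(d)$ there are an invertible matrix $A$ and a unit vector $\mathbf f$ such that every run of (2) satisfies*
$$\|\mathbf r_n\|_2\ge\exp\big(-Cn/\kappa_p(A)^2\big)\qquad(n\ge0),$$
*and $\kappa_s(A)/\kappa_p(A)\to0$ as $L\to\infty$ for every $s>p$. Thus (5) fails for every exponent larger than $p$, whatever constant independent of $L$ is used.*

*Proof* For every $m\ge2$ there is a unit tensor $\mathbf f_m\in(\mathbb R^m)^{\otimes d}$ such that, for all $\mathbf y$ of rank one,
$$|\langle\mathbf f_m,\mathbf y\rangle|\le\mu_m\|\mathbf y\|_2,\qquad\mu_m=10\sqrt{d\log d}\;m^{-d/p}.\tag{15}$$
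For $d\ge3$ this is [7, Theorem 1.1], and for $d=2$ the normalized identity matrix works. Choose $L_0=L_0(d)$ so that $\mu_m^2\le1/2$ for $m\ge L_0$.

(a) Let $i\in\{2,\dots,N-1\}$ maximize $i\sigma_i^p$. Since $\sigma_1\le2\sigma_2$,
$$\sum_{j=1}^N\sigma_j^p\le C\sum_{j=2}^{N-1}\sigma_j^p\le C\,i\sigma_i^p\log N.\tag{16}$$
We claim that there are a unit vector $\mathbf f$ and a subspace $F\perp\mathbf f$, with $\dim F\le i$ and orthogonal projector $P_F$, such that
$$|\langle\mathbf f,\mathbf y\rangle|\le C\,i^{-1/p}\|P_F\mathbf y\|_2\qquad(\mathbf y\in\mathcal S_1).$$
We place $\mathbf f$ and $F$ inside a box of coordinates. Restriction to a box preserves $\mathcal S_1$, so it suffices to consider $\mathbf y$ supported in the box. Let $m=\lfloor i^{1/d}\rfloor$.

If $m\ge L_0$, use an $m\times\dots\times m$ box, take $\mathbf f=\mathbf f_m$, and let $F$ be its orthogonal complement in the box. Then $\|P_F\mathbf y\|_2^2\ge\|\mathbf y\|_2^2/2$ and $i\le(2m)^d$, so (15) gives the claim.

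If $m<L_0$, then $i\le C$. Use a $2\times2\times1\times\dots\times1$ box, and let $F$ be spanned by the $2\times2$ identity and the rotation by a right angle. Then $\|P_F\mathbf y\|_2^2=\|\mathbf y\|_2^2/2$ for every rank-one $\mathbf y$ in the box, and any unit vector $\mathbf f\perp F$ in the box will do.

Let $A$ have eigenvalues $\sigma_1,\dots,\sigma_{\dim F}$ on $F$, the eigenvalue $\sigma_N$ on $\mathbf f$, and the remaining eigenvalues on the orthogonal complement. Then $\|A\mathbf y\|_2\ge\sigma_i\|P_F\mathbf y\|_2$. By the claim and (16),
$$|\langle\mathbf f,A\mathbf y\rangle|\le\delta\|A\mathbf y\|_2\qquad(\mathbf y\in\mathcal S_1),\tag{17}$$
with $\delta=C(\log N)^{1/p}/\kappa_p(A)$. By (3) we have $\sum_{j\le n}\|A\mathbf y_j\|_2^2=1-\|\mathbf r_n\|_2^2$, and hence
$$1-\|\mathbf r_n\|_2\le\langle\mathbf f,\mathbf f-\mathbf r_n\rangle\le\delta\sum_{j\le n}\|A\mathbf y_j\|_2\le\delta\big(2n(1-\|\mathbf r_n\|_2)\big)^{1/2}.$$
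This gives
$$\|\mathbf r_n\|_2\ge1-2n\delta^2,\tag{18}$$
which is (a).

(b) Take $\mathbf f=\mathbf f_L$, $\varepsilon=N^{-1/2}/10$ and $A=I-(1-\varepsilon)\mathbf f\mathbf f^T$. Then $(N-1)^{1/s}\le\varepsilon\kappa_s(A)\le N^{1/s}$, which proves the assertion on $\kappa_s/\kappa_p$. Moreover, (17) holds with $\delta=\sqrt2\,\varepsilon\mu_L$, and this number satisfies $\delta\le\varepsilon$ and $\delta\le C/\kappa_p(A)$.

Put $a_j=\langle\mathbf f,\mathbf r_j\rangle$ and $t_j=\cos\theta_j$. We show by induction that $a_j\ge\|\mathbf r_j\|_2/2>0$. This is true for $j=0$. If it holds for $j-1$, then (3) and (17) give
$$a_j\ge a_{j-1}-\delta t_j\|\mathbf r_{j-1}\|_2\ge(1-2\delta t_j)\,a_{j-1}>0.\tag{19}$$
If $a_{j-1}\ge0.6\|\mathbf r_{j-1}\|_2$, the first inequality in (19) suffices, because $\delta\le0.1$.

Otherwise the component $\mathbf w$ of $\mathbf r_{j-1}$ orthogonal to $\mathbf f$ has norm at least $0.8\|\mathbf r_{j-1}\|_2$. Some signed coordinate vector $\mathbf y$ satisfies
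$$\langle\mathbf w,A\mathbf y\rangle=\langle\mathbf w,\mathbf y\rangle\ge N^{-1/2}\|\mathbf w\|_2,\qquad\|A\mathbf y\|_2\le1.$$
Thus $t_j\ge8\varepsilon-\delta\ge4\delta$, and so $(1-2\delta t_j)^2\ge1-t_j^2$. By (19) and (3), the ratio $a_j/\|\mathbf r_j\|_2$ has not decreased. This closes the induction.

Finally, $\Psi_j=a_j^2/\|\mathbf r_j\|_2$ satisfies $\Psi_0=1$ and
$$\frac{\Psi_j}{\Psi_{j-1}}\ge\frac{(1-2\delta t_j)^2}{(1-t_j^2)^{1/2}}\ge\exp\Big(-5\delta t_j+\frac{t_j^2}2\Big)\ge e^{-13\delta^2}.$$
Therefore $\|\mathbf r_n\|_2\ge\Psi_n\ge e^{-13n\delta^2}$. $\square$

By Theorem 1, $C\kappa_p(A)^2$ steps always halve the residual. For the singular values allowed in Theorem 2(a), at least $\kappa_p(A)^2/(C(\log N)^{1-1/d})$ steps may be necessary.

## 4 Examples

We keep $N_1=\dots=N_d=L$ and compare the upper bounds for $1/\cos^2\theta_j$. Up to an absolute factor, each of them bounds the number of steps needed to halve the residual.

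*Example 1* Let $A=I+(\varrho-1)P$, where $P$ is any orthogonal projector of rank $L^{d-1}$. Such matrices model the penalization of $L^{d-1}$ linear constraints. For $\varrho\ge L$, both bounds in (1) have order $\varrho^2L^{d-1}$. Theorem 1 gives the order $\varrho^2L^{(d-1)^2/d}$, which is smaller by a factor $L^{1-1/d}$.

### 4.1 A model problem: Smoothing operators in $(0,1)^d$

Let $K$ be the finite difference matrix of $-\Delta$ on $(0,1)^d$, with homogeneous Dirichlet conditions and $L$ interior nodes in each direction. Let $D$ be any diagonal matrix with entries in $[1,2]$, representing a coefficient that need not be separable. Consider
$$A=K^{-t/2}D,\qquad0<t<\frac{d-1}2.$$
For $t=2$ and $d\ge6$, the system $A\mathbf u=\mathbf f$ recovers a source from the solution of a Poisson equation.

The eigenvalues of $K$ are indexed by $\mathbf j\in\{1,\dots,L\}^d$ and lie between $4\|\mathbf j\|_2^2$ and $\pi^2\|\mathbf j\|_2^2$. Hence $\sigma_i(A)\asymp i^{-t/d}$, with constants depending on $d$ and $t$. Since $tp<d$, the three estimates have the following orders.

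| First bound in (1) | Second bound in (1) | Theorem 1 |
|---|---|---|
| $L^{d-1+2t}$ | $L^d$ | $L^{d-1}$ |

For $t\ge1/2$ the gain over the better bound in (1) is a factor of order $L$. By (15) and (18), the order $L^{d-1}$ is already necessary for $A=I$. So the guaranteed rate has the same order as the worst-case rate for the identity, although $\kappa_\infty(A)\asymp L^t$ is unbounded.

## 5 Concluding Remarks

We have bounded the angles of [1] by a single condition number, built from the Schatten norm of exponent $2d/(d-1)$, and shown that this exponent is optimal.

The result has three limitations. First, our proof gives a constant $C_d$ that grows rapidly with $d$, so the improvement concerns fixed order and large mode sizes. We do not know the best constant in (12). Second, there is no gain in order over (1) when a fixed proportion of the singular values is comparable to $\sigma_1$, as happens for the Poisson stiffness matrix in [1]. Third, as in the main theorem of [1], each rank-one problem is assumed to be solved exactly.
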